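# Nearly Tight Conditional Lower Bounds for k-Center with Non-symmetric Containers

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the problem of covering a finite point set in $\mathbb{R}^n$ by $k$ translates of a smallest possible dilate of a convex container $C$, where $k$ and $n$ belong to the input. Brandenberg and Roth showed that diameter partitioning approximates it within $\frac{n}{n+1}(1+1/s_C)$, where $s_C$ is the Minkowski symmetry of $C$. We show that polynomial time algorithms can hardly do better, assuming that for some $\delta>0$ there is no randomized $2^{O(\nu^{1/2+\delta})}$-time algorithm for 3-SAT with $\nu$ clauses. For hypersimplex containers with $1/s_C$ anywhere between $1$ and $n/\operatorname{polylog} n$, the guarantee cannot be lowered by any constant factor. For the simplex, where it equals $n$, it cannot be lowered to $n/\operatorname{polylog} n$. A polylogarithmic loss is unavoidable here, as we also give a polynomial time $O(n\log\log n/\log n)$-approximation for simplices.

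**Keywords:** approximation algorithms, hardness of approximation, computational geometry, containment, k-center, diameter partition, Minkowski symmetry, hypersimplex.

## 1 Introduction

In the k-center problem, a finite point set is to be covered by $k$ homothetic copies of a convex container $C$, keeping the largest dilatation factor as small as possible. For symmetric containers, the greedy algorithm achieves the ratio 2 [11], and doing better is $\mathbb{NP}$-hard already for cubes [8], [15].

Without symmetry the guarantees are much weaker. Brandenberg and Roth [4, Lemma 2] proved that a partition of minimal diameter has ratio $\frac{n}{n+1}(1+1/s_C)$. This bound grows from just below 2 for symmetric containers to $n$ for simplices. The geometric inequality behind it is tight [3], and general containers have no core-sets of dimension independent size [2]. These facts limit two particular methods. They do not exclude that some other algorithm has a far better ratio.

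We know of no hardness result for this problem with a factor polynomial in the dimension. The closest results concern load balancing. A 0/1-instance of vector scheduling can be read as a k-center instance whose container is a product of simplices, but the hardness factors obtained from [18] in this way are less than logarithmic. For submodular load balancing there are polynomial lower bounds [20], but they hold in an oracle model and do not apply to explicitly given containers.

Here we show that the bound of [4] is essentially the limit of efficient approximation when $k$ and $n$ are part of the input. We assume that 3-SAT with $\nu$ clauses cannot be decided in randomized time $2^{O(\nu^{1/2+\delta})}$ for some $\delta>0$. Our containers are the hypersimplices, an explicit family leading from the simplex to a symmetric polytope. For those with $1/s_C\le n/\operatorname{polylog} n$, the bound is optimal including its leading constant. For the remaining ones it is optimal up to a polylogarithmic factor. Both statements persist if the algorithm may use $n^{\ln n}$ times as many containers as the optimum.

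The reduction builds on several known ideas: conflict graphs [9], randomized graph products [1], products of size $2^{\tilde O(\sqrt{\nu})}$ or more as used for densest subgraph in [5] and [14], and their subsampling [6]. That zero knowledge turns one large solution into a covering by solutions is due to Feige and Kilian [10]. Our main step is to find, in a sampled product, a gap in the *number* of small independent sets. This gap survives even if a cluster is allowed vastly more vertices than an intended one. The vertices can then be hashed into so few coordinates that the dimension hardly exceeds the gap.

Section 2 contains the definitions and the lower bound. Section 3 constructs the conflict graph, Sect. 4 analyzes its sampled product, and Sect. 5 turns this into a point set. In Sect. 6 we give the algorithm for simplices, which needs no complexity assumption.

## 2 Problem Formulation

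We use the notation of [4]. A container is a full dimensional compact convex set $C\subset\mathbb{R}^n$. By $R(P,C)$ we denote the least $\rho\ge 0$ such that a translate of $\rho C$ contains $P$. The *Minkowski symmetry* of $C$ is $s_C=1/R(-C,C)\in[1/n,1]$.

k-CENTER PROBLEM
Input: $n,k\in\mathbb{N}$, a finite set $P\subset\mathbb{Q}^n$, a container $C$.
Task: min $\rho$, s. th. $P\subset\bigcup_{1\le i\le k}(c_i+\rho C)$, $c_1,\dots,c_k\in\mathbb{R}^n$.

The optimal value is $R^k(P,C)$. Diameter partitioning approximates it within
$$\frac{n}{n+1}\Big(1+\frac1{s_C}\Big). \tag{1}$$
It needs graph coloring, but almost the same ratio is available in polynomial time. Run the greedy algorithm of [11] in the metric $R(\{p,q\},C)$, whose unit ball is $C-C$. It finds some $\rho_0\le R^k(P,C)$ and covers $P$ by $k$ translates of $\rho_0(C-C)$. Each of them fits into a translate of $(1+1/s_C)\rho_0C$.

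All radii are invariant under translations of either argument and under joint affine transformations. We may therefore identify $\mathbb{R}^n$ with any hyperplane of constant coordinate sum in $\mathbb{R}^{n+1}$. For an integer $1\le w\le (n+1)/2$, the (reflected) *hypersimplex* is
$$\Delta_{n,w}=\Big\{y\in[-1,0]^{n+1}:\ \sum\nolimits_i y_i=-w\Big\}.$$
It is a simplex for $w=1$ and symmetric for $w=(n+1)/2$. Inequalities between vectors are meant coordinatewise.

**Lemma 1.** *Let $\emptyset\neq S\subset\{0,1\}^{n+1}$ consist of points with coordinate sum $r\le(n+1)/2$, and let $u$ be the size of the union of their supports. Then*
$$\frac{u-r}{w}\le R(S,\Delta_{n,w})\le\max\Big\{1,\frac{u-r}{w}\Big\}.$$
*In particular, $1+1/s_C=(n+1)/w$ for $C=\Delta_{n,w}$, and (1) equals $n/w$.*

*Proof.* If $S\subset c+\rho\Delta_{n,w}$, then $c\ge p$ for all $p\in S$, and $c$ has coordinate sum $r+\rho w$. Hence $u\le r+\rho w$.

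Conversely, let $\rho$ be the stated maximum. Then $u\le r+\rho w\le n+1$, so there is $c\in[0,1]^{n+1}$ with coordinate sum $r+\rho w$ and $c\ge p$ for all $p\in S$. Since $\rho\ge1$, we get $p-c\in\rho\Delta_{n,w}$.

For the last claim take the vertex set of $-\Delta_{n,w}$, for which $r=w$ and $u=n+1$. ∎

For $0<\delta<1/2$ consider the following assumption.

**Hypothesis H($\delta$).** *No bounded-error randomized algorithm decides 3-SAT on formulas with $\nu$ clauses in time $2^{O(\nu^{1/2+\delta})}$.*

Every H($\delta$) follows from the randomized form of the Satisfiability Hypothesis [19], also called Weak ETH or Almost-ETH. The recent refutations of the Exponential Time Hypothesis save no fixed power in the exponent and do not affect it (see [14], [16]).

**Theorem 1.** *Fix $0<\delta<1/2$ and $0<\varepsilon<1$, assume H($\delta$), and put $\lambda(n)=(\log_2 n)^{4/\delta}$. Let the input consist of $n$, $k$, and a set $P\subset\{0,1\}^{n+1}$ of constant coordinate sum. Then no polynomial time algorithm, even a randomized one, distinguishes between the following cases:*

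*(Y) $R^k(P,\Delta_{n,w})\le\max\{1,\lambda(n)/w\}$ for all $w$.*

*(N) $R^{k'}(P,\Delta_{n,w})>(1-\varepsilon)\,n/w$ for all $w$ and all $k'\le n^{\ln n}k$.*

**Corollary 1.** *Under the same assumptions, let $w=w(n)$ be computable in time polynomial in $n$. Then k-center with container $\Delta_{n,w}$ has no polynomial time approximation within $(1-\varepsilon)\,n/\max\{w,\lambda(n)\}$. In particular,*

*a) if $w\ge\lambda(n)$, the bound (1) cannot be improved by the factor $1-\varepsilon$;*

*b) for the simplex, the ratio $(1-\varepsilon)\,n/(\log_2 n)^{4/\delta}$ cannot be achieved.*

*Proof.* Such an algorithm would return a covering with factor at most $(1-\varepsilon)n/w$ in case (Y). In case (N) there is no such covering. ∎

## 3 A Conflict Graph with Many Solutions

To cover all points we will need many solutions, and we must know how they look locally without knowing any of them. This section provides such a family.

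### 3.1 Tests and Atoms

We start from Dinur's PCP theorem [7] in the following form (see [14, Theorem 6]). There are constants $d_0,\gamma_0>0$ and a polynomial time transformation of 3-CNF formulas with $\nu$ clauses into 3-CNF formulas with $M=O(\nu\operatorname{polylog}\nu)$ clauses, in which each variable occurs in at most $d_0$ clauses. Satisfiable formulas stay satisfiable. If the original formula is unsatisfiable, every assignment violates at least $\gamma_0M$ clauses of the new one.

We rewrite the new formula as $O(M)$ affine *inequations* $\phi(x)\ne0$ over the field $\mathbb{F}_5$. Each variable is required to differ from 2, from 3, and from 4. For each clause, the sum of its literals is required to be nonzero, where the negation of a variable $\xi$ is $1-\xi$.

Put $b=11$. We replace the vector $x$ of variables by $b$ vectors of *shares* $x^{(1)},\dots,x^{(b)}$, which are meant to sum to $x$. Each inequation $\phi(x)\neq 0$ receives a *gadget* with its own symbols $y_{j,i}$ for $0\le j\le b$, $1\le i\le b$, and $a_j$, $g_{j,i}$ for $1\le i,j\le b$. All shares and symbols take values in $\mathbb{F}_5$. Let $\phi_1=\phi$, and for $i>1$ let $\phi_i$ be the linear part of $\phi$. The gadget consists of the following *tests*, where $1\le i,j\le b$:

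$$\begin{aligned}
&\text{(a)}\quad y_{0,i}=\phi_i(x^{(i)}), &\qquad&\text{(b)}\quad y_{j,i}=a_j\,y_{j-1,i}+g_{j,i},\\
&\text{(c)}\quad \textstyle\sum_{i} g_{j,i}=0, &&\text{(d)}\quad \textstyle\sum_i y_{b,i}\ne0.
\end{aligned}$$

This repeated masking of shares is in the style of [12]. We say that the gadget *contains* the one to three variables of its inequation.

**Definition 1.** *An* atom *is a test together with an assignment to the shares and symbols it reads which passes the test. Two atoms* conflict *if they give different values to some share or symbol. The graph of conflicts between atoms is $\Gamma$.*

Let $N$ be the number of atoms and $\alpha N$ the number of tests. Then $N=\Theta(M)$ and $5^{-11}\le\alpha\le 1$. The degrees in $\Gamma$ are bounded by a constant $D$.

**Lemma 2.** *There is a constant $\gamma>0$ such that, if the formula is unsatisfiable, every independent set of $\Gamma$ has at most $(1-3\gamma)\alpha N$ atoms.*

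*Proof.* An independent set has at most one atom per test, and it extends to an assignment of all shares and symbols. Put $x=\sum_i x^{(i)}$ and suppose that $x$ violates $v$ inequations. Replacing the non-Boolean entries of $x$ by 0 yields an assignment violating at most $d_0v$ clauses. Thus $v\ge\gamma_0M/d_0$.

If all tests of a gadget are passed, then $0\ne\sum_i y_{b,i}=a_1\cdots a_b\,\phi(x)$, so its inequation holds. Hence at least $v$ of the $O(M)$ tests fail, and these have no atom in the independent set. ∎

### 3.2 Random Proofs

Suppose the formula is satisfiable and fix a satisfying assignment $x$. A *random proof* $\pi$ is obtained by the following independent uniform choices: shares with sum $x$ and, in every gadget, nonzero $a_j$ and vectors $g_j=(g_{j,i})_i$ with sum zero. The vectors $y_j=(y_{j,i})_i$ are then defined by (a) and (b). Every such proof passes all tests, so it *selects* exactly one atom of each test.

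**Definition 2.** *A sequence of atoms is* sparse *if, for every variable, fewer than $b$ of its entries belong to gadgets containing that variable.*

**Lemma 3.** *For a sparse sequence of $L$ atoms one can compute, in time $2^{O(L)}N^{O(1)}$, a rational number $\theta\in[0,1]$ with the following properties. If two of the atoms conflict, then $\theta=0$. If the formula is satisfiable, then $\theta$ is the probability that a random proof selects all of them.*

*Proof.* Every gadget meets fewer than $b$ entries of the sequence. So in each gadget that is met, we can fix $j^*\in\{1,\dots,b\}$ such that no test (b) or (c) with $j=j^*$ occurs. Call the $i$-th share of a variable *relevant* if a test (a) or (b) with index $i$ occurs in a gadget containing that variable.

Consider the following data: the relevant shares and, in every gadget that is met, the vector $y_{j^*}$ and all $a_j,g_j$ with $j\ne j^*$. Via (a) and (b), these data determine everything the tests in the sequence read. Indeed, for $j<j^*$ the symbol $y_{j,i}$ is computed from the $i$-th shares, and for $j\ge j^*$ it is computed from $y_{j^*}$.

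In a random proof, the distribution of these data does not depend on $x$. The relevant shares are independent and uniform, because at least one share of each variable is missing. Now condition on all shares and on all $a_j,g_j$ with $j\neq j^*$. The vector $y_{j^*-1}$ has nonzero sum. Therefore $y_{j^*}=a_{j^*}y_{j^*-1}+g_{j^*}$ is uniform among the vectors with nonzero sum, independently for different gadgets.

This distribution consists of $O(L)$ independent choices from sets of constant size, and it is defined whether or not the formula is satisfiable. Let $\theta$ be the probability that the resulting assignment agrees with all $L$ atoms. It can be computed by enumeration and has both properties. ∎

## 4 A Sampled Product

From now on $N$ is sufficiently large, and implied constants may depend on $\delta$ and $\varepsilon$. Put
$$\ell=\lceil\sqrt N\rceil,\qquad t=\lceil 2/\gamma\rceil\,\ell,\qquad z=\lceil 32\,t\,\alpha^{-\ell}\rceil,$$
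so that $32t\le z\alpha^\ell\le33t$ and $\ln z=O(\sqrt N)$.

We draw $z$ *words*, each a sequence of $\ell$ atoms. All $z\ell$ atoms are chosen independently and uniformly. Words are distinguished by their indices, even if their contents agree. Two different words *conflict* if an atom of one conflicts with an atom of the other.

### 4.1 Unsatisfiable Formulas

**Lemma 4.** *There is a constant $0<\eta<1$ such that for unsatisfiable formulas, with probability $1-o(1)$, any $t$ words include at least $\eta t^2$ conflicting pairs.*

*Proof.* The probability that some $t$ words take all their atoms from a set of size at most $(1-\gamma)\alpha N$ is at most
$$2^N z^t\big((1-\gamma)\alpha\big)^{\ell t}\le 2^N\big(33\,t\,e^{-\gamma\ell}\big)^t\le 2^Ne^{-\gamma\ell t/2}\le(2/e)^N .$$

Suppose this does not happen. Given $t$ words, take a maximal matching of $\Gamma$ on the atoms occurring in them. The unmatched atoms are independent, so by Lemma 2 the matching has at least $\mu=\lceil\gamma\alpha N\rceil$ edges. Hence, among the $t\ell$ positions of these words, there are $\mu$ disjoint pairs holding conflicting atoms.

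If the assertion fails, there are therefore $t$ words, a graph $F$ on them with fewer than $\eta t^2$ edges, and $\mu$ such pairs of positions, each lying within one word or in two words adjacent in $F$. We bound the unconditional probability of this event.

Fix the indices of the words and the graph $F$. At most $(\eta t^2+t)\ell^2\le2\eta t^2\ell^2$ pairs of positions are eligible. Each holds conflicting atoms with probability at most $D/N$, and these events are independent for disjoint pairs. So the probability is at most
$$\binom{\lfloor 2\eta t^2\ell^2\rfloor}{\mu}\Big(\frac DN\Big)^{\mu}\le\Big(\frac{2e\eta\,t^2\ell^2D}{\mu N}\Big)^{\mu}\le(c_1\eta)^{\mu}.$$
There are at most $z^t2^{t^2}\le2^{c_2N}$ choices of the indices and of $F$. The constants $c_1,c_2$ do not depend on $\eta$, and $\mu\ge5^{-11}\gamma N$. For a small enough constant $\eta$ the union bound is $o(1)$. ∎

We now fix the dimension $n$ and two further parameters:
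$$n=2^{\lceil N^{2\delta/5}\rceil},\qquad f=\lceil \eta^{-1}\ln n\rceil,\qquad \tau=f\,\lceil\log_2(n+1)\rceil .$$
Then $\tau=\Theta(N^{4\delta/5})$. Since $\delta<1/2$, for large $N$ we have
$$f\le\tau\le t,\qquad \tau\ell=O(N^{0.9}),\qquad 1+\ln (z^\tau)\le N,\qquad 2^\tau\ge(n+1)^f\ge n^{\ln n}>8N^2. \tag{2}$$

The next lemma is an instance of the counting method of Kleitman and Winston [13] (see also [17]). It is useful because $n$ is far larger than $t$.

**Lemma 5.** *If the conclusion of Lemma 4 holds, then any set of at most $n$ words has at most $2^\tau\binom{2t}{\tau}$ conflict-free subsets of size $\tau$.*

*Proof.* By averaging over subsets of size $t$, in any set $A$ of at least $t$ words a fraction of at least $2\eta$ of the pairs conflict. So some word conflicts with at least $2\eta(|A|-1)\ge\eta|A|$ others in $A$.

Let $I$ be a conflict-free subset and initialize $A$ as the given set. While $|A|\ge t$, remove from $A$ a word with the most conflicts in $A$, breaking ties by index. If this word belongs to $I$, record it and also remove all words conflicting with it.

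Each recording multiplies $|A|$ by at most $1-\eta$. As $n(1-\eta)^f<1$, at most $f$ words are recorded. The set of recorded words determines the whole run. Moreover, $I$ lies in the union of this set and the final $A$, which has at most $f+t\le2t$ elements. Thus there are at most $(n+1)^f\binom{2t}{\tau}$ sets $I$ of size $\tau$, and (2) completes the proof. ∎

### 4.2 Satisfiable Formulas

**Definition 3.** *A* bundle *is a set $V$ of $\tau$ words whose $\tau\ell$ atoms form a sparse sequence. Its* weight *$\theta(V)$ is the number given by Lemma 3.*

The words in a bundle of positive weight are conflict-free. For a proof $\pi$, let $Z_\pi$ be the set of words all of whose atoms are selected by $\pi$. In the satisfiable case, $\theta(V)$ is the probability that $V\subset Z_\pi$ for a random proof.

**Lemma 6.** *For satisfiable formulas, the following holds with probability $1-o(1)$ over the choice of the words:*

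*a) $|Z_\pi|\le N$ for every proof $\pi$.*

*b) The total weight of all bundles is at least $\frac14\binom{16t}{\tau}$.*

*Proof.* A proof selects one of at most $2^N$ sets of $\alpha N$ atoms. So a) fails with probability at most
$$2^N\binom zN\alpha^{\ell N}\le(66et/N)^N=o(1).$$

For b), first fix $\pi$. Then $|Z_\pi|$ is binomially distributed with mean at least $32t$, and so $|Z_\pi|\ge 16t$ with probability $1-o(1)$. Conditioned on the index set $Z_\pi$, the atoms of its words belong to independent, uniformly distributed tests. There are at most $N$ variables, and the gadgets containing any one of them have $O(1)$ tests. Hence a given $\tau$-subset of $Z_\pi$ fails to be a bundle with probability at most
$$N\binom{\tau\ell}{b}\Big(\frac{O(1)}{N}\Big)^{b}=O(N\cdot N^{-1.1})=o(1).$$

Call $\pi$ *good* if $Z_\pi$ contains at least $\frac12\binom{16t}{\tau}$ bundles. By Markov's inequality, each $\pi$ is good with probability $1-o(1)$, uniformly in $\pi$. By Markov's inequality again, with probability $1-o(1)$ the words are such that a random proof is good with probability at least $1/2$. The total weight is the expected number of bundles in $Z_\pi$ for a random proof, so b) follows. ∎

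## 5 The k-Center Instance

The points of the instance are the heaviest bundles, with every word hashed to a few coordinates. Put
$$H=\lceil 2\varepsilon^{-1}\ln(4z)\rceil=O(\sqrt N),\qquad r=\tau H.$$
For large $N$ we have
$$r\le\varepsilon n/2,\qquad NH\le N^{8/5}\le\lambda(n). \tag{3}$$

**Algorithm 1**

1. Draw the $z$ words. For each word $i$, draw $H$ independent uniform elements of $\{1,\dots,n+1\}$ and let $B_i$ be the set they form.
2. List the bundles of positive weight as $V_1,V_2,\dots$, with weights $\theta_1\ge\theta_2\ge\dots$.
3. If $\sum_j\theta_j<\frac14\binom{16t}{\tau}$, answer "unsatisfiable" and stop.
4. Choose $m$ maximizing $m\theta_m$, and set $k=\lceil N/\theta_m\rceil$.
5. For $j=1,\dots,m$, extend $\bigcup_{i\in V_j}B_i$ by elements of $\{1,\dots,r\}$ to a set of size exactly $r$. Let $p_j$ be its indicator vector.
6. Return $n$, $k$, and $P=\{p_1,\dots,p_m\}$.

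Some of the $p_j$ may coincide, so below we count indices rather than points.

**Lemma 7.** *Whenever Algorithm 1 returns an instance, $m>4^\tau\binom{2t}{\tau}\,k$.*

*Proof.* There are at most $z^\tau$ bundles, and $\theta_j\le m\theta_m/j$ for all $j$. By (2), $\sum_j\theta_j\le N\,m\theta_m$. Since $k\le2N/\theta_m$, step 3 and (2) give
$$\frac mk\ge\frac{m\theta_m}{2N}\ge\frac1{8N^2}\binom{16t}{\tau}\ge\frac{8^\tau}{8N^2}\binom{2t}{\tau}>4^\tau\binom{2t}{\tau}.\qquad∎$$

**Lemma 8.** *If the formula is satisfiable, then with probability $1-o(1)$ Algorithm 1 returns an instance satisfying (Y).*

*Proof.* Assume the conclusions of Lemma 6. By b), an instance is returned. Take $k$ independent random proofs $\pi_1,\dots,\pi_k$. For $j\le m$, the bundle $V_j$ lies in none of the sets $Z_{\pi_i}$ with probability at most $(1-\theta_m)^k\le e^{-N}$. As $m\le z^\tau<e^N$, there exist $k$ proofs such that each of $V_1,\dots,V_m$ lies in some $Z_{\pi_i}$.

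Then the sets $S_i=\{p_j: j\le m,\ V_j\subset Z_{\pi_i}\}$ cover $P$. By a), the supports of the points of $S_i$ have a union of size at most $r+NH$. Lemma 1 and (3) yield $R(S_i,\Delta_{n,w})\le\max\{1,\lambda(n)/w\}$ for every $w$. ∎

**Lemma 9.** *If the formula is unsatisfiable, then with probability $1-o(1)$ Algorithm 1 either says so or returns an instance satisfying (N).*

*Proof.* Call $U\subset\{1,\dots,n+1\}$ *small* if $|U|\le(1-\varepsilon/2)(n+1)$. A fixed small set contains a given $B_i$ with probability at most $e^{-\varepsilon H/2}\le1/(4z)$. So the probability that some small set contains $B_i$ for $n+1$ words $i$ is at most
$$2^{n+1}z^{n+1}(4z)^{-(n+1)}=2^{-(n+1)}.$$
Assume that this does not happen, that the conclusion of Lemma 4 holds, and that an instance is returned.

Let $S\subset P$ satisfy $R(S,\Delta_{n,w})\le(1-\varepsilon)n/w$ for some $w$, and let $U$ be the union of its supports. By Lemma 1 and (3), $|U|\le r+(1-\varepsilon)n\le(1-\varepsilon/2)n$. Hence at most $n$ words $i$ have $B_i\subset U$.

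Every $V_j$ with $p_j\in S$ is a conflict-free set of $\tau$ of these words. By Lemma 5 there are at most $2^\tau\binom{2t}{\tau}$ such indices $j$. By Lemma 7, covering $P$ takes more than $2^\tau k\ge n^{\ln n}k$ such sets $S$. ∎

*Proof of Theorem 1.* By Lemma 3, Algorithm 1 runs in time
$$2^{O(\tau\ell)}\,n^{O(1)}=2^{O(N^{1/2+4\delta/5})},$$
and $k<m$ by Lemma 7. Since $N=O(\nu\operatorname{polylog}\nu)$, every polynomial in this bound is $2^{O(\nu^{1/2+\delta})}$. By Lemmas 8 and 9, a polynomial time algorithm distinguishing (Y) from (N) would decide 3-SAT in this time with bounded error. Formulas with $N$ below a constant are decided directly. This contradicts H($\delta$). ∎

*Remark 1.* a) The case $w=1$ has a purely combinatorial reading. Suppose a family of subsets of an $(n+1)$-element set is to be split into $k$ subfamilies, minimizing the size of the largest union. Under H($\delta$), one cannot decide in polynomial time whether the optimum is at most $2\lambda(n)$ or exceeds $(1-\varepsilon)n$.

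b) The instances have at most $2^{\operatorname{polylog} n}$ points, and $k$ grows with $n$. Theorem 1 makes no claim about fixed $k$ or fixed dimension.

## 6 An Improved Algorithm for Simplices

Corollary 1 leaves room for a polylogarithmic improvement of (1) when $C$ is a simplex. We show that such an improvement exists.

After an affine transformation, $C=\Delta_{n,1}$ and all points of $P\subset\mathbb{R}^{n+1}$ have coordinate sum 0. Then $S\subset c+\rho C$ holds exactly if $c\ge p$ for all $p\in S$ and $c$ has coordinate sum $\rho$. Hence
$$R(S,C)=\sum_i\max_{p\in S}p_i,\qquad R(\{p,q\},C)=\tfrac12\|p-q\|_1=\sum_i(p_i-q_i)^+ .$$
In this section, *distance* means $R(\{p,q\},C)$, and $\mathbf 1$ is the all-ones vector. The idea is to pay for all small coordinates at once by a multiple of $\mathbf 1$. When clusters are merged, this payment is made only once.

Let $n\ge2$, fix an integer $1\le\kappa\le n$, and put $h=\lceil2\kappa\ln(2n+3)\rceil+1$. Split the coordinates into at most $\kappa h$ groups of size at most $\lceil (n+1)/(\kappa h)\rceil$.

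**Definition 4.** *Let $\rho>0$. A* candidate *is a pair $(q,v)$, where the* anchor *$q$ belongs to $P$ and $v$ is $\rho/\kappa$ times a sum of at most $\kappa$ indicator vectors of groups, repetitions allowed. It* covers *$p\in P$ if $p$ has distance at most $\rho$ from $q$ and $p\le q+v+(\rho/\kappa)\mathbf 1$.*

There are at most $|P|(\kappa h+1)^\kappa$ candidates, and $(p,0)$ covers $p$.

**Algorithm 2** (for given $\rho$)

1. Choose a maximal set $Q\subset P$ with pairwise distances greater than $\rho$. For each $p\in P$, fix $q(p)\in Q$ at distance at most $\rho$.
2. Round the coordinates of $p-q(p)$ towards zero to multiples of $\rho/\kappa$. Points with the same $q(p)$ and the same rounded vector form a *class*. Choose a representative of each class.
3. For each component $K$ of the graph joining points of $P$ at distance at most $2\rho$:
   - Repeatedly choose a candidate covering the most uncovered representatives in $K$, until none is left. Assign each class to the first chosen candidate covering its representative.
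   - Join two chosen candidates if their anchors have distance at most $8\rho$, and walk around a spanning tree of this graph.
   - Cut the walk into consecutive pieces of $2h$ entries, the last one possibly shorter. The points assigned to the candidates of one piece form a cluster.

**Lemma 10.** *Algorithm 2 covers $P$ by clusters of radius at most $(18h+5(n+1)/\kappa)\rho$. If $\rho\ge R^k(P,C)$, it produces at most $k$ clusters.*

*Proof.* Two points of one class have distance at most $2\rho$ and differ by at most $2\rho/\kappa$ in every coordinate. So a point $p$ assigned to $(q,v)$ has distance at most $3\rho$ from $q$ and satisfies $p\le q+v+(3\rho/\kappa)\mathbf 1$. In particular, adjacent points of $K$ are assigned to anchors at distance at most $8\rho$. Every chosen candidate has a point assigned to it, so the spanning tree exists.

Let $(q_1,v_1),\dots,(q_j,v_j)$ with $j\le2h$ be a piece. All points of its cluster are dominated by
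$$q_1+\sum_{i<j}(q_{i+1}-q_i)^++\sum_{i\le j}v_i+\frac{3\rho}{\kappa}\mathbf 1 .$$
The coordinate sum of this vector is at most
$$16h\rho+2h\Big\lceil\frac{n+1}{\kappa h}\Big\rceil\rho+\frac{3(n+1)}{\kappa}\rho\le\Big(18h+\frac{5(n+1)}\kappa\Big)\rho ,$$
which proves the bound on the radius.

Now let $\rho\ge R^k(P,C)$ and fix an optimal partition of $P$. Each part lies in one component. Let $k_K$ be the number of nonempty parts in $K$. No part contains two points of $Q$, so $|Q\cap K|\le k_K$. Each rounded vector is a sum of at most $2\kappa$ vectors $\pm(\rho/\kappa)e_i$. Hence $K$ has at most $k_K(2n+3)^{2\kappa}$ representatives.

Every part $S$ is covered by one candidate. To see this, take $q\in S$ and let $c$ be the coordinatewise maximum of $S$. The vector $c-q$ is nonnegative with coordinate sum at most $\rho$. Its maxima on the groups, rounded down to multiples of $\rho/\kappa$, define an admissible $v$ with $c\le q+v+(\rho/\kappa)\mathbf 1$.

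So every greedy step covers at least a $1/k_K$ fraction of the uncovered representatives in $K$. After $(h-1)k_K$ steps, at most $k_K(2n+3)^{2\kappa}e^{-(h-1)}\le k_K$ of them remain. Thus at most $hk_K$ candidates are chosen. The walk has fewer than $2hk_K$ entries and yields at most $k_K$ clusters. Finally, $\sum_Kk_K\le k$. ∎

**Theorem 2.** *For simplex containers and any integer $1\le\kappa\le n$, the k-center problem can be approximated deterministically within $O(n/\kappa+\kappa\log n)$, in time $(2\kappa\log_2 n)^{O(\kappa)}$ times a polynomial in the input size. In particular, one can achieve*

*a) the ratio $O(n\log\log n/\log n)$ in polynomial time;*

*b) the ratio $O(\sqrt{n\log n})$ in time $2^{O(\sqrt{n\log n})}$ times a polynomial.*

*Proof.* The greedy algorithm of Sect. 2 gives $\rho_0$ with $\rho_0\le R^k(P,C)\le(n+1)\rho_0$. If $\rho_0=0$, we are done. Otherwise run Algorithm 2 for $\rho=2^j\rho_0$ with $0\le j\le\lceil\log_2(n+1)\rceil$, and return the best result with at most $k$ clusters. One of these values satisfies $R^k(P,C)\le\rho\le2R^k(P,C)$, so Lemma 10 gives the ratio.

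The running time is polynomial in the input size and the number of candidates. For large $n$, choose $\kappa=\lceil\log n/\log\log n\rceil$ in a) and $\kappa=\lceil\sqrt{n/\log n}\,\rceil$ in b). ∎

Under H($\delta$), the best polynomial time ratio for simplices thus lies between $n/(\log n)^{O(1)}$ and $O(n\log\log n/\log n)$. The exact power of the logarithm remains open, as does the question whether Theorem 1 holds assuming only $\mathbb{P}\ne\mathbb{NP}$.

## References

1. Berman, P., Schnitger, G.: On the complexity of approximating the independent set problem. Inf. Comput. 96(1), 77–94 (1992)
2. Brandenberg, R., König, S.: No dimension-independent core-sets for containment under homothetics. Discrete Comput. Geom. 49(1), 3–21 (2013)
3. Brandenberg, R., König, S.: Sharpening geometric inequalities using computable symmetry measures. Mathematika 61(3), 559–580 (2015)
4. Brandenberg, R., Roth, L.: New algorithms for k-center and extensions. In: COCOA 2008. LNCS, vol. 5165, pp. 64–78 (2008)
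5. Braverman, M., Ko, Y.K., Rubinstein, A., Weinstein, O.: ETH hardness for densest-k-subgraph with perfect completeness. In: Proc. 28th ACM-SIAM Symp. Discrete Alg., pp. 1326–1341 (2017)
6. Chalermsook, P., Cygan, M., Kortsarz, G., Laekhanukit, B., Manurangsi, P., Nanongkai, D., Trevisan, L.: From Gap-ETH to FPT-inapproximability: clique, dominating set, and more. In: Proc. 58th IEEE Symp. Found. Comput. Sci., pp. 743–754 (2017)
7. Dinur, I.: The PCP theorem by gap amplification. J. ACM 54(3), Article 12 (2007)
8. Feder, T., Greene, D.H.: Optimal algorithms for approximate clustering. In: Proc. 20th ACM Symp. Theor. Comput., pp. 434–444 (1988)
9. Feige, U., Goldwasser, S., Lovász, L., Safra, S., Szegedy, M.: Interactive proofs and the hardness of approximating cliques. J. ACM 43(2), 268–292 (1996)
10. Feige, U., Kilian, J.: Zero knowledge and the chromatic number. J. Comput. Syst. Sci. 57(2), 187–199 (1998)
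11. Gonzalez, T.F.: Clustering to minimize the maximum intercluster distance. Theor. Comput. Sci. 38, 293–306 (1985)
12. Ishai, Y., Sahai, A., Wagner, D.: Private circuits: securing hardware against probing attacks. In: CRYPTO 2003. LNCS, vol. 2729, pp. 463–481 (2003)
13. Kleitman, D.J., Winston, K.J.: On the number of graphs without 4-cycles. Discrete Math. 41, 167–172 (1982)
14. Manurangsi, P.: Almost-polynomial ratio Almost-ETH-hardness of approximating densest k-subgraph. arXiv:1611.05991, revised version (October 2026)
15. Megiddo, N.: On the complexity of some geometric problems in unbounded dimension. J. Symb. Comput. 10(3/4), 327–334 (1990)
16. MIT Hardness Group, Brunner, J., Demaine, E.D., Frei, F., Gomez, T., Hecher, M., Li, J., Lynch, J.: ETH is dead, long live SH. arXiv:2611.02650 (2026)
17. Samotij, W.: Counting independent sets in graphs. Eur. J. Comb. 48, 5–18 (2015)
18. Sandeep, S.: Almost optimal inapproximability of multidimensional packing problems. arXiv:2101.02854 (2021)
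19. Stearns, R.E., Hunt III, H.B.: Power indices and easier hard problems. Math. Syst. Theory 23, 209–225 (1990)
20. Svitkina, Z., Fleischer, L.: Submodular approximation: sampling-based algorithms and lower bounds. SIAM J. Comput. 40(6), 1715–1737 (2011)
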